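# A DISPERSIVE LIMIT OF THE MOREAU-YOSIDA METHOD FOR $H^1$-REGULARIZED IDENTIFICATION OF THE P-WAVE MODULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boehm and Ulbrich proved convergence of the Moreau-Yosida method in seismic tomography for Tikhonov norms that control a Hölder norm, but computed with an $H^1$-norm. We determine the limit of the method in $H^1$. We consider the inversion for the first Lamé coefficient in an interior part of a homogeneous isotropic body in 2d or 3d, with constant bounds and receivers away from that part. Posed over all models with positive P-wave modulus, the penalized problems $\Gamma$-converge to an inverse problem for a dispersive medium, with an explicit weighted $L^1$-cost for its resonances. For every nonzero feasible true model there are long narrow-band records with exact data for which this limit has a strictly smaller value than the constrained problem. Consequently, on this class of models, $H^s$-regularization is consistent for all data if and only if $s>1$. In 3d, with penalty parameter $\gamma\to\infty$, a hard floor $\tau\to0$ on the modulus and parameter mesh size $h\to0$, the limit is the constrained problem if $\gamma(\tau+h^2)\to\infty$ and the dispersive problem if $\gamma(\tau+h^2)\to0$. All results concern global optimization with the exact wave equation.

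**Key words.** seismic tomography, elastic wave equation, Moreau-Yosida regularization, $\Gamma$-convergence, capacity, dispersive media

**AMS subject classifications.** 49J45, 35R30, 35B27, 86A22

## 1. Introduction.

Full-waveform tomography estimates elastic moduli by fitting simulated seismograms to recorded ones. The data leave much undetermined, so one adds a Tikhonov term and pointwise bounds. Boehm and Ulbrich [2] replace the bounds by a quadratic penalty with weight $\gamma$, the Moreau-Yosida regularization, and solve the resulting problems by a semismooth Newton method.

A penalty method works with infeasible models, and here infeasibility can destroy the ellipticity of the state equation. In [2] this is excluded by a Tikhonov norm that controls a Hölder norm, such as that of $H^2$. By interpolation, cf. [11], the constraint violation then tends to zero uniformly. The penalized problems are posed on a set of uniformly coercive models, but the choice of this set has no effect for large $\gamma$, and weak limit points of their solutions solve the constrained problem [2, Theorem 3.8]. The computations in [2, section 4.3] use an $H^1$-norm instead, with an appeal to the equivalence of norms in finite dimensions. We ask how far the norm can be weakened, and how $\gamma$ must then be coupled to the mesh.

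With hard bounds, much weaker regularization suffices; Clason, Kunisch and Trautmann [4] treat total variation for a scalar wave equation. Di Donato and Rondi [7] couple discretization and regularization in inverse scattering by $\Gamma$-convergence. The mechanism studied here comes from homogenization. Many tiny holes produce a potential governed by their capacity [3, 6, 13]. Tiny resonators produce a frequency-dependent term, as shown by Rybalko [15] for heavy inclusions, by Ammari and Zhang [1] for bubbles, and by Mukherjee and Sini [14] in the time domain. These three works start from a prescribed family of inclusions. In an optimization problem the microstructure is arbitrary, and one has to find the least Tikhonov cost of a given effect on the data. To our knowledge, neither this cost nor its consequences for penalty methods have been determined before.

We invert for the P-wave modulus $\kappa=\lambda+2\mu$ in an interior subdomain, with constant known density and shear modulus; see Assumption 1. In this setting we prove the following.

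1. If the penalized problems require only that $\kappa$ be positive, their $\Gamma$-limit in $H^1$ is an inversion for $\kappa$ together with densities $\sigma_k$ of resonators of arbitrary frequencies. With Tikhonov weight $\alpha$, the resonators cost exactly $\frac\alpha2\sum_k\int\kappa^2\sigma_k$ (Theorem 3.5).
2. In 3d, with a hard floor $\kappa>\tau$ and mesh size $h$, the transition between the constrained and the dispersive limit occurs at $\gamma\simeq(\tau+h^2)^{-1}$ (Theorem 4.1).
3. For suitable long records the two limits differ even with exact data, and the dispersive limit can suppress the true anomaly almost entirely (Theorem 5.3). Without floor and mesh, the critical Sobolev exponent is $s=1$ in both dimensions (Corollary 5.4).

These results do not contradict [2], where the coercivity set and the mesh are fixed. They show that in $H^1$ the required penalty parameter is no longer independent of these choices.

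Section 2 reduces the comparison of two media to a scalar elliptic problem. Section 3 identifies the limit problem, section 4 treats the floor and the mesh, and section 5 contains the examples.

## 2. The elastic wave equation in resonant media.

**2.1. Parameterization of the material.** Let $I=(0,T)$, $V=H^1(\Omega)^d$ and $H=L^2(\Omega)^d$. Norms and inner products without index are those of $L^2(\Omega)$. The following is assumed throughout.

ASSUMPTION 1.

(A1.1) $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded smooth domain and $D$ is a Lipschitz domain with $\bar D\subset\Omega$. The receiver set $\Omega^\delta\subset\Omega$ is open, nonempty and has positive distance from $D$.

(A1.2) The density is $1$, and the reference Lamé coefficients $\bar\lambda,\mu>0$ are constant. With $\bar\kappa=\bar\lambda+2\mu$, the bounds are constants satisfying $2\mu<\kappa^a<\bar\kappa<\kappa^b$.

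(A1.3) The source is $f\in L^2(I;H)$, and the data are $u^\delta\in L^2(I\times\Omega^\delta)^d$.

The unknown is the variation $m=\lambda-\bar\lambda$ in $M=H^1_0(D)$, extended by zero, with $\|m\|_M^2=\|m\|^2+\|\nabla m\|^2$. We put $\kappa(m)=\bar\kappa+m$ and
$$M_{\rm ad}=\{m\in M:\kappa^a\le\kappa(m)\le\kappa^b\},\qquad G=\{m\in M\cap L^\infty(\Omega):\operatorname{ess\,inf}\kappa(m)>0\}.$$
Since $\mu$ is fixed, the bounds can also be read as bounds on Poisson's ratio.

The elasticity operator $A(m)$ with free surface is given by the form $b(u,v)+(\kappa(m)\operatorname{div}u,\operatorname{div}v)$, where
$$b(u,v)=2\mu\big[(\varepsilon(u),\varepsilon(v))-(\operatorname{div}u,\operatorname{div}v)\big].$$
Integration by parts gives
$$b(v,v)=\mu\|\operatorname{curl}v\|^2\quad(v\in H_0^1(\Omega)^d),\qquad b(v,\nabla\varphi)=0\quad(v\in V,\ \varphi\in C_c^\infty(\Omega)).\tag{2.1}$$
This decoupling at constant shear modulus is classical, cf. Hill [10].

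A *spectrum* is a finite family $\sigma=(\sigma_k,\theta_k)_{k=1}^N$ of functions $0\le\sigma_k\in L^\infty(\Omega)$ vanishing outside $D$ and numbers $\theta_k>0$. A *medium* is a pair $(\kappa,\sigma)$ with $\kappa\in L^\infty(\Omega)$, $\operatorname{ess\,inf}\kappa>0$ and $\kappa=\bar\kappa$ outside $D$. Its wave equation, with zero initial data, is
$$\begin{aligned}&\langle u_{tt},v\rangle+b(u,v)+(p,\operatorname{div}v)=(f,v)\quad\forall\,v\in V,\\&(y_k)_{tt}+\theta_ky_k=\sqrt{\sigma_k}\,p,\qquad p=\kappa\Big(\operatorname{div}u-\sum_k\sqrt{\sigma_k}\,y_k\Big).\end{aligned}\tag{2.2}$$
This is a Lorentz medium written with auxiliary oscillators of frequencies $\sqrt{\theta_k}$, cf. [8]. It is the second-order evolution equation of the quadratic form
$$\mathfrak a(u,y)=b(u,u)+\int_\Omega\frac{p^2}\kappa\,dx+\sum_k\theta_k\|y_k\|^2\qquad\text{on }V\times L^2(\Omega)^N.$$
We write $\sigma=0$ if all $\sigma_k$ vanish. Then (2.2) is the elastic wave equation of [2].

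**2.2. Existence and uniform estimates.** Fix $\chi_1,\chi_2\in C^\infty(\bar\Omega)$ with $\chi_1^2+\chi_2^2=1$, such that $\chi_1=1$ near $\bar D$ and $\chi_1$ has compact support in $\Omega\setminus\overline{\Omega^\delta}$. Extend $f$ by zero for $t>T$.

LEMMA 2.1. *There are $c,\beta,\zeta_0,C>0$, independent of the medium, such that*
$$\mathfrak a(u,y)+\beta\|u\|^2\ge c\Big(\|\chi_2u\|_V^2+\|\operatorname{curl}(\chi_1u)\|^2+\int_\Omega\frac{p^2}\kappa\,dx\Big)+\sum_k\theta_k\|y_k\|^2\tag{2.3}$$
*for all $(u,y)$, and such that (2.2) has a unique solution, which satisfies*
$$\|u(t)\|^2+\|u_t(t)\|^2+\|\chi_2u(t)\|_V^2+\int_\Omega\frac{p(t)^2}\kappa\,dx\le Ce^{2\zeta_0t}\|f\|^2_{L^2(I;H)}.\tag{2.4}$$

*Proof.* For every quadratic form $Q$ on matrices, $\sum_i\chi_i\nabla\chi_i=0$ implies
$$\sum_{i=1}^2Q(\nabla(\chi_iu))=Q(\nabla u)+\sum_{i=1}^2Q(u\otimes\nabla\chi_i).$$
Thus $a_0(u)=b(u,u)+\bar\kappa\int_{\Omega\setminus D}(\operatorname{div}u)^2$ satisfies $a_0(u)\ge a_0(\chi_1u)+a_0(\chi_2u)-C\|u\|^2$, and $(\operatorname{div}u)^2\le\sum_i(\operatorname{div}(\chi_iu))^2$. We apply (2.1) to $\chi_1u$, and Korn's inequality to
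$$a_0(\chi_2u)=\bar\lambda\|\operatorname{div}(\chi_2u)\|^2+2\mu\|\varepsilon(\chi_2u)\|^2.$$
Since $\mathfrak a=a_0+\int_Dp^2/\kappa+\sum_k\theta_k\|y_k\|^2$, this gives (2.3).

We have $\operatorname{div}u=p/\kappa+\sum_k\sqrt{\sigma_k}y_k$, and divergence and curl control $\nabla(\chi_1u)$. Hence $\mathfrak a+(\beta+1)\|u\|^2$ is coercive for each fixed medium. Existence, uniqueness and the energy identity follow from [12, Chapter 3, section 8]. The energy $\|u_t\|^2+\|y_t\|^2+\mathfrak a+(\beta+1)\|u\|^2$ has derivative $2(f,u_t)+2(\beta+1)(u,u_t)$, and Gronwall's lemma yields (2.4). ∎

REMARK 2.2. Models in $G$ may have $\lambda<0$. Nevertheless, by (2.3), those with $\kappa>\tau$, $0<\tau\le1$, satisfy the coercivity condition (2.14) of [2], with $\beta_2=c\tau$ and $\beta_1$ independent of $\tau$.

**2.3. Reduction to a scalar problem.** Let $\nu$ be a nonnegative Borel measure on $\Omega$, possibly infinite, that vanishes on sets of capacity zero. Using quasi-continuous representatives, put
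$$\mathcal F_\nu(v)=\|\nabla v\|^2+\int v^2\,d\nu,\qquad v\in H_0^1(\Omega).$$
For $g\in H^{-1}(\Omega)$, let $S_\nu g$ be the minimizer of $\mathcal F_\nu-2\langle g,\cdot\rangle$. The operators $S_\nu:H^{-1}\to H_0^1$ are symmetric and uniformly bounded.

We write $\nu_n\xrightarrow{\Gamma}\nu$ if $\liminf\mathcal F_{\nu_n}(v_n)\ge\mathcal F_\nu(v)$ whenever $v_n\rightharpoonup v$ in $H^1_0(\Omega)$, and if every $v$ has a recovery sequence $v_n\rightharpoonup v$ with $\mathcal F_{\nu_n}(v_n)\to\mathcal F_\nu(v)$. We use three known facts.

(F1) Every sequence of such measures has a subsequence converging in this sense to such a measure (Dal Maso and Mosco [6]).

(F2) Minima and minimizers converge, also after adding a weakly continuous functional that preserves equicoercivity [5].

(F3) The map $v\mapsto\int v^2d\nu$ is weakly lower semicontinuous on $H_0^1(\Omega)$ [6].

For sequences of nonnegative functions in $L^\infty(\Omega)$, we write $\nu_n\sim\tilde\nu_n$ if $\langle g',(S_{\nu_n}-S_{\tilde\nu_n})g\rangle\to0$ for all $g,g'\in H^{-1}(\Omega)$.

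LEMMA 2.3. *If $\|\nu_n-\tilde\nu_n\|_{L^1}\to0$, then $\nu_n\sim\tilde\nu_n$. If $\nu_n$ and $\tilde\nu_n$ have the same $\Gamma$-limit and $0\le\nu_0\in L^\infty(\Omega)$, then $\nu_0+\nu_n\sim\nu_0+\tilde\nu_n$.*

*Proof.* Testing each Euler equation with the solution of the other gives
$$\langle g',(S_{\tilde\nu}-S_\nu)g\rangle=\int_\Omega(\nu-\tilde\nu)\,S_\nu g\;S_{\tilde\nu}g'\,dx.\tag{2.5}$$
The maximum principle gives $|S_\nu g|\le S_0|g|\le C\|g\|_{L^\infty}$. This proves the first claim for bounded $g,g'$, and density does the rest. The second claim follows from (F2). ∎

Let $Z=\mathbb Q\cap[1,\infty)$. To a medium we associate the potentials
$$\nu_z(\kappa,\sigma)=\frac z\kappa+\sum_k\frac z{z+\theta_k}\sigma_k,\qquad z\in Z.$$

PROPOSITION 2.4. *Let two sequences of media satisfy $\nu_z(\kappa_n,\sigma^n)\sim\nu_z(\tilde\kappa_n,\tilde\sigma^n)$ for all $z\in Z$. Then their displacements are bounded in $L^2(I\times\Omega^\delta)^d$, and $u_n-\tilde u_n\to0$ in this space.*

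*Proof.* Fix $z=\zeta^2\in Z$ with $\zeta>\zeta_0+1$ and $z>\beta+1$, and write $\nu=\nu_z(\kappa,\sigma)$. By (2.4) we may take the Laplace transform of (2.2) at $\zeta$. After eliminating the $y_k$, the transforms $U,P,F$ of $u,p,f$ satisfy
$$z(U,v)+b(U,v)+(P,\operatorname{div}v)=(F,v)\quad\forall\,v\in V,\qquad\nu P=z\operatorname{div}U.\tag{2.6}$$
Apply (2.3) to the medium $(z/\nu,0)$. It shows that (2.6) is uniquely solvable for every $F\in H$, with $\|P\|_{L^2(\Omega\setminus D)}\le C\|F\|$ uniformly in the medium.

Testing with $v=\nabla\varphi$ and using (2.1), we obtain
$$-\Delta P+\nu P=\operatorname{div}F\quad\text{in }\Omega.$$
Thus $P\in H^1_{\rm loc}(\Omega)$. Since $\nu=z/\bar\kappa$ outside $D$, interior estimates bound $P$ in $H^1$ near $\operatorname{supp}\nabla\chi_1$, uniformly in the medium. Therefore
$$\chi_1P=S_\nu g,\qquad g=\chi_1\operatorname{div}F-2\nabla\chi_1\cdot\nabla P-P\Delta\chi_1,$$
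and for fixed $F$ these $g$ lie in a compact subset of $H^{-1}(\Omega)$.

Let $U,\tilde U$ solve (2.6) for two media with the same $F$. Let $\tilde U',\tilde P',\tilde g'$ belong to the second medium and any $F'\in H$. By symmetry, $(F',\tilde U)=(F,\tilde U')$. We test the equations for $U$ and $\tilde U'$ with each other. Since $\nu=\tilde\nu$ outside $D$, (2.5) gives
$$z\,(F',U-\tilde U)=\int_D(\nu-\tilde\nu)P\tilde P'\,dx=\langle\tilde g',(S_{\tilde\nu}-S_\nu)g\rangle.$$
Along our sequences the right side tends to zero, because the convergence defining $\sim$ is uniform on compact sets.

Hence every weak limit point of the bounded sequence $e^{-(\zeta_0+1)t}(u_n-\tilde u_n)$ in $L^2(0,\infty;H)$ has a Laplace transform that vanishes on a dense subset of a half-line. Every such limit point is therefore zero. By (2.4), $\chi_2u_n$ and $\chi_2\tilde u_n$ are bounded in $H^1(I\times\Omega)^d$, and Rellich's theorem concludes the proof. ∎

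REMARK 2.5. Proposition 2.4 also holds for a fluid, with $\mu=0$, $V=H(\operatorname{div})$ and $\overline{\Omega^\delta}\subset\Omega$. There $b=0$, so the bounds on $u,u_t,p,P$ are immediate. Compactness holds because $u_n-\tilde u_n$ is curl-free and its divergence is bounded in $L^2$ outside $D$. Sections 3 and 4 use the wave equation only through Proposition 2.4, so they apply to fluids as well.

## 3. Moreau-Yosida regularization in $H^1$.

**3.1. The constrained, penalized and relaxed problems.** Let $u(m,\sigma)$ be the displacement in the medium $(\kappa(m),\sigma)$, and put $u(m)=u(m,0)$. Define
$$J(m,\sigma)=\tfrac12\|u(m,\sigma)-u^\delta\|^2_{L^2(I\times\Omega^\delta)},\qquad j(m)=J(m,0)+\tfrac\alpha2\|m\|_M^2,$$
$$\phi(m)=\tfrac12\|[\kappa(m)-\kappa^b]^+\|^2+\tfrac12\|[\kappa^a-\kappa(m)]^+\|^2,\qquad j_\gamma=j+\gamma\phi,$$
with $\alpha>0$. The constrained problem is
$$\min_{m\in M_{\rm ad}}j(m).\tag{P}$$
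For $m\in M_{\rm ad}$ we introduce the relaxed functional
$$j_{\rm rel}(m)=\inf_\sigma\Big\{J(m,\sigma)+\frac\alpha2\|m\|_M^2+\frac\alpha2|\sigma|_m\Big\},\qquad|\sigma|_m=\sum_k\int_D\kappa(m)^2\sigma_k\,dx.\tag{3.1}$$
The infimum runs over all spectra, so $j_{\rm rel}\le j$.

DEFINITION 3.1. Let $\gamma_n\to\infty$ and $0\in G_n\subset G$. The problems $\inf_{G_n}j_{\gamma_n}$ *converge to* $\min_{M_{\rm ad}}j_\infty$ if the following hold.

(C1) If, along a subsequence, $m_n\in G_n$, $m_n\rightharpoonup m$ in $M$ and $j_{\gamma_n}(m_n)$ is bounded, then $\liminf j_{\gamma_n}(m_n)\ge j_\infty(m)$.

(C2) Every $m\in M_{\rm ad}$ is the weak limit of some $m_n\in G_n$ with $\limsup j_{\gamma_n}(m_n)\le j_\infty(m)$.

In (C1) we have $m\in M_{\rm ad}$ automatically, since $\phi(m_n)\to0$. This is $\Gamma$-convergence, and the Tikhonov term gives equicoercivity. Hence $j_\infty$ attains its minimum and the infima converge to it. Moreover, asymptotically minimizing sequences are bounded, and their weak limit points minimize $j_\infty$ [5].

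**3.2. A lower bound for the cost of resonances.** We first show that every degenerating sequence acts like a family of resonators. The use of the spectral theorem follows the representation of effective parameters in [9].

LEMMA 3.2. *Let $0\le\nu_n\in L^\infty(\Omega)$ satisfy $z\nu_n\xrightarrow{\Gamma}\xi_z$ for all $z\in Z$. Let $w_n\rightharpoonup0$ in $H_0^1(D)$, with $0\le w_n\le1$ and $w_n=1$ a.e. on $\{\nu_n>0\}$. Then for every $\psi\in H_0^1(\Omega)\cap L^\infty(\Omega)$ there is a nonnegative measure $\varrho$ on $[0,\infty)$ with*
$$\int\psi^2d\xi_z=\int\frac z{z+\theta}\,d\varrho(\theta)\quad(z\in Z),\qquad\varrho([0,\infty))\le\liminf_{n\to\infty}\int\psi^2|\nabla w_n|^2dx.\tag{3.2}$$
*In particular, each $\xi_z$ is finite and concentrated on $\bar D$.*

*Proof.* Pass to a subsequence realizing the lower limit, and call its value $e$. For $L\in\mathbb N$ equip $H_0^1(\Omega)$ with the norm $\|v\|_L^2=\|\nabla v\|^2+L\|v\|^2$, and set
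$$e_{n,L}(z)=\min_v\Big\{\|v-\psi\|_L^2+z\int\nu_nv^2dx\Big\}.$$
By (F2), $e_{n,L}(z)$ tends to $e_L(z)=\min_v\{\|v-\psi\|_L^2+\int v^2d\xi_z\}$.

Define the bounded self-adjoint operator $K\ge0$ by $(Kv,v')_L=\int\nu_nvv'$. We substitute $v=\psi-v'$ and use $\psi=\psi w_n$ on $\{\nu_n>0\}$. This gives
$$\begin{aligned}e_{n,L}(z)&=\min_{v'}\big\{\|v'\|_L^2+z\,(K(\psi w_n-v'),\psi w_n-v')_L\big\}\\&=\big(zK(1+zK)^{-1}\psi w_n,\psi w_n\big)_L=\int_{[0,\infty]}\frac z{z+\theta}\,d\varrho_{n,L}(\theta).\end{aligned}$$
Here $\varrho_{n,L}$ is the image under $k\mapsto1/k$ of the spectral measure of $K$ at $\psi w_n$. It does not depend on $z$. Its mass $\|\psi w_n\|_L^2$ tends to $e$, since $w_n\to0$ and $w_n\nabla\psi\to0$ in $L^2$. By weak-* compactness on $[0,\infty]$, the function $e_L$ has the same representation with a measure $\varrho_L$ of mass $e$.

In particular $e_L(z)\le e$. The minimizers defining $e_L(z)$ thus converge weakly to $\psi$ as $L\to\infty$, and (F3) gives $\liminf_Le_L(z)\ge\int\psi^2d\xi_z$. The choice $v=\psi$ gives $e_L(z)\le\int\psi^2d\xi_z$. A weak-* limit point of $(\varrho_L)$, with its mass at $\infty$ discarded, therefore satisfies (3.2). For the last claim take $\psi\in C_c^\infty(\Omega\setminus\bar D)$ and $\psi=\chi_1$. ∎

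PROPOSITION 3.3. *Let $m_n\in G$, $m_n\rightharpoonup m\in M_{\rm ad}$ in $M$, and $\|\nabla(m_n-m)\|^2\to e$. Along a subsequence there are spectra $\sigma^n$ with*
$$|\sigma^n|_m\le e,\qquad J(m_n,0)-J(m,\sigma^n)\to0.$$

*Proof.* Write $\kappa_n=\kappa(m_n)$ and $\kappa=\kappa(m)$.

*Step 1: The soft set.* Put $a_n=\|m_n-m\|_{L^1}^{1/2}+1/n$ and, for large $n$,
$$E_n=\{\kappa_n<a_n\kappa\},\qquad\nu_n=\frac{\mathbb 1_{E_n}}{\kappa_n},\qquad w_n=\min\Big\{1,\frac{[\kappa-\kappa_n]^+}{(1-a_n)\kappa}\Big\}.$$
We have $|E_n|\to0$, and $|1/\kappa_n-1/\kappa|\le C|m_n-m|/a_n$ outside $E_n$. Thus
$$\|1/\kappa_n-1/\kappa-\nu_n\|_{L^1}\to0.\tag{3.3}$$
The functions $w_n\in H_0^1(D)$ equal $1$ on $E_n$ and tend to zero in $L^2$. On $\{0<w_n<1\}$,
$$\kappa\nabla w_n=(1-a_n)^{-1}\nabla(m-m_n)-w_n\nabla\kappa.$$
The last term tends to zero in $L^2$ by dominated convergence. Hence $w_n\rightharpoonup0$ and
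$$\limsup\int\kappa^2|\nabla w_n|^2dx\le e.\tag{3.4}$$
By (F1) and a diagonal argument we may assume $z\nu_n\xrightarrow{\Gamma}\xi_z$ for all $z\in Z$. Lemma 3.2 then applies.

*Step 2: Averaging the limit measures.* Choose $\psi\in C_c^\infty(\mathbb R^d)$ with $\sum_{i\in\mathbb Z^d}\psi(x-i)^2=1$, and set $\psi_i(x)=\psi(nx-i)$. Let $\mathcal N$ be the set of $i$ for which $\operatorname{supp}\psi_i$ meets $\bar D$. Since $D$ is Lipschitz, there are balls $B_i$ of radius $c/n$, within distance $C/n$ of $i/n$, such that $B_i\subset D$ for $i\in\mathcal N$. Define
$$\Pi_nv=\sum_{i\in\mathbb Z^d}\frac{\psi_i^2}{|B_i|}\int_{B_i}v\,dx,\qquad\xi_z^n=\sum_{i\in\mathcal N}\frac{\mathbb 1_{B_i}}{|B_i|\,\kappa^2}\int\psi_i^2\kappa^2\,d\xi_z.$$
The operator $\Pi_n$ reproduces constants. Local Poincaré inequalities therefore give $\|\nabla\Pi_nv\|+n\|\Pi_nv-v\|\le C\|\nabla v\|$ on $H^1(\mathbb R^d)$. By construction and Jensen's inequality,
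$$\int v^2\xi_z^n\,dx=\int\kappa^2\,\Pi_n(v^2/\kappa^2)\,d\xi_z\ge\int\kappa^2\big(\Pi_n(v/\kappa)\big)^2d\xi_z.\tag{3.5}$$

We claim that $\xi_z^n\xrightarrow{\Gamma}\xi_z$. Let $v_n\rightharpoonup v$, and let $v_n^L,v^L$ be the truncations at $\pm L$. Then $\chi_1\Pi_n(v_n^L/\kappa)\rightharpoonup\chi_1v^L/\kappa$ in $H^1_0(\Omega)$. By (3.5) and (F3) for the measure $\kappa^2\xi_z$,
$$\liminf\int v_n^2\xi_z^n\,dx\ge\int(v^L)^2d\xi_z.$$
Letting $L\to\infty$ proves the lower inequality.

If $v=\kappa\varphi$ with $\varphi\in C_c^\infty(\Omega)$, the equality in (3.5) shows that the constant sequence is a recovery sequence. Such $v$ are dense in $H_0^1(\Omega)\cap L^2(\xi_z)$. Indeed, bounded $v$ are dense by truncation. For bounded $v$, we approximate $v/\kappa$ in $H^1$ and quasi-everywhere by uniformly bounded test functions, and use that $\xi_z$ is finite. The claim follows.

*Step 3: The spectra.* For large $n$ and $i\in\mathcal N$, let $\varrho_i$ be the measure that Lemma 3.2 assigns to $\kappa\psi_i$. By (3.4) and the superadditivity of the lower limit, the masses of the $\varrho_i$ add up to at most $e$. Replace each $\varrho_i$ by a finite sum of point masses in $(0,\infty)$ of no larger mass. We can do this so that the integrals in (3.2) change by at most $1/n$ in total, for all $1\le z\le n$.

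To each atom of mass $a$ at $\theta$ assign the pair $(a\mathbb 1_{B_i}/(|B_i|\kappa^2),\theta)$. These pairs form a spectrum $\sigma^n$ with $|\sigma^n|_m\le e$ and $\|\nu_z(\kappa,\sigma^n)-z/\kappa-\xi_z^n\|_{L^1}\to0$. By (3.3), Step 2 and Lemma 2.3,
$$z/\kappa_n\ \sim\ z/\kappa+z\nu_n\ \sim\ z/\kappa+\xi_z^n\ \sim\ \nu_z(\kappa,\sigma^n).$$
Proposition 2.4 completes the proof. ∎

**3.3. Construction of optimal resonators.** We use the geometry of Cioranescu and Murat [3]. To attain the lower bound, the whole capacity of an inclusion must act at one frequency. We achieve this by concentrating the compliance $1/\kappa$ near its surface.

Call $(m,\sigma)$ *regular* if $m\in C_c^\infty(D)$, $\kappa^a<\kappa(m)<\kappa^b$ on $\bar\Omega$, and $\operatorname{ess\,inf}_D\sigma_k>0$ for all $k$. Fix such a pair and write $\kappa=\kappa(m)$. The construction has a small parameter $\epsilon$ and a large parameter $\ell$. Constants $C$ depend on neither, and constants $C_\ell$ do not depend on $\epsilon$.

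Let $s_d$ be the area of the unit sphere. Let $g_\ell$ be the probability density on the unit ball proportional to $e^{\ell|x|^2}$, and let $\bar g_\ell(r)$ be its mass in $B_r$. Since $\bar g_\ell(r)\le r^d$ and $\bar g_\ell(r)\to0$ for $r<1$,
$$\eta_\ell:=\int_0^1\frac{\bar g_\ell(r)^2}{s_dr^{d-1}}\,dr\to0\qquad(\ell\to\infty).$$

Consider the closed cubes $Q\subset D$ of the grid $\epsilon\mathbb Z^d$. In each, place $N$ disjoint balls $B_R(x_i)$, $i=(Q,k)$, of radius $R=\epsilon/(4N)$ and at distance at least $R$ from $\partial Q$. Put $\theta_i=\theta_k$ and $c_i=\int_Q\sigma_k\simeq\epsilon^d$. With $r=|x-x_i|$, define $r_i$ and $w_i\in H_0^1(B_R(x_i))$ by
$$\int_{r_i}^R\frac{dr'}{s_dr'^{\,d-1}}=\frac1{c_i},\qquad w_i(x)=c_i\int_{\max\{r,r_i\}}^R\frac{dr'}{s_dr'^{\,d-1}}.$$
Then $w_i=1$ on $B_{r_i}(x_i)$ and $\|\nabla w_i\|^2=c_i$. For $d=3$ we have $r_i\simeq\epsilon^3$ and $w_i\le r_i/r$. For $d=2$ the ball $\{w_i\ge a\}$ has radius $Re^{-2\pi a/c_i}$. In both cases $w=\sum_iw_i$ satisfies
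$$\|\nabla w\|\le C,\qquad\|w\|\le C\epsilon,\qquad|\{w>a\}|\le C(a)\epsilon^6\quad(0<a<1).\tag{3.6}$$

Let $g_i=r_i^{-d}g_\ell((x-x_i)/r_i)$ on $B_{r_i}(x_i)$, and $g_i=0$ elsewhere. Put $k_i=\theta_i/(c_ig_i)$ on this ball, and extend $k_i$ by its constant boundary value $k_i^0$. Define
$$\kappa_{\epsilon,\ell}=(1-w)\kappa+\sum_iw_ik_i.\tag{3.7}$$

PROPOSITION 3.4. *Let $(m,\sigma)$ be regular and $\epsilon_n\to0$. If $\ell_n\to\infty$ sufficiently slowly, then for large $n$ the functions $\kappa_n=\kappa_{\epsilon_n,\ell_n}$ and $m_n=\kappa_n-\bar\kappa$ have the following properties.*

*(i) $m_n\in G$, $\kappa_n\le\kappa$ and $\phi(m_n)\le C\epsilon_n^6$. If $d=3$, then $\kappa_n\ge\epsilon_n^6/C_{\ell_n}$.*

*(ii) $m_n\rightharpoonup m$ in $M$ and $\|m_n\|_M^2\to\|m\|_M^2+|\sigma|_m$.*

*(iii) $z/\kappa_n\sim\nu_z(\kappa,\sigma)$ for all $z\in Z$. Hence $J(m_n,0)\to J(m,\sigma)$.*

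*Proof.* Finitely many error terms below have the form $C_\ell\,o(1)$ as $\epsilon\to0$. We let $\ell_n$ grow so slowly that they still tend to zero.

(i) The values of $k_i$ lie between $C_\ell^{-1}r_i^d/c_i$ and $C_\ell r_i^d/c_i$, so $\max_i\sup k_i\to0$. Thus $\kappa_n$ is Lipschitz and $\min_i\inf k_i\le\kappa_n\le\kappa$. Since $\kappa_n\ge(1-w)\kappa$, the bounds are violated only where $w>a_0:=1-\kappa^a/\min\kappa$. Now use (3.6).

(ii) We have $m_n-m=-w\kappa+\sum_iw_ik_i$, and
$$\Big\|\nabla\sum_iw_ik_i\Big\|^2\le C_\ell\sum_i(r_i^d/c_i)^2(c_i+r_i^{d-2})\to0.$$
By (3.6), $w\kappa\rightharpoonup0$ and $\|w\kappa\|_M^2=\sum_i\kappa(x_i)^2c_i+o(1)\to|\sigma|_m$.

(iii) Let $\nu_n=\sum_i(c_i/\theta_i)g_i$, which equals $1/\kappa_n$ on the balls $B_{r_i}(x_i)$. We first show
$$\|1/\kappa_n-1/\kappa-\nu_n\|_{L^1}\to0.\tag{3.8}$$
On $\{w\le1/2\}$ the integrand is at most $Cw$, and $|\{w>1/2\}|\to0$. It remains to integrate $1/\kappa_n$ over the shells $\{1/2<w_i<1\}$. There $\kappa_n\ge\kappa^a(1-w_i)+k_i^0/2$, and the volume element is $(s_dr^{d-1})^2c_i^{-1}|dw_i|$. A shell of outer radius $r_i'$ therefore contributes at most
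$$C\,(r_i')^{2d-2}\,c_i^{-1}\log(2+1/k_i^0).$$
For $d=3$ the sum over $i$ is at most $C_\ell\epsilon^6|\log\epsilon|$. For $d=2$ it is at most $C_\ell e^{-c/\epsilon^2}$. This proves (3.8).

By Lemma 2.3, it now suffices to prove
$$z\nu_n\xrightarrow{\Gamma}\sum_k\frac z{z+\theta_k}\sigma_k.\tag{3.9}$$
Let $v_n\rightharpoonup v$ in $H_0^1(\Omega)$, and let $\hat v_n$ be the harmonic replacement of $v_n$ in all balls $B_R(x_i)$. Then $\hat v_n\rightharpoonup v$ by Poincaré's inequality, and
$$\|\nabla v_n\|^2=\|\nabla\hat v_n\|^2+\sum_ie_i,\qquad e_i=\int_{B_R(x_i)}|\nabla(v_n-\hat v_n)|^2dx.$$
Put $a_i=\int v_ng_i$, and let $\bar v_i$ be the mean of $v_n$ on $\partial B_R(x_i)$. The mean value property gives $a_i-\bar v_i=\int(v_n-\hat v_n)g_i$. The function $g_i$ is the divergence of the radial field of length $\bar g_\ell(\min\{r/r_i,1\})/(s_dr^{d-1})$. Integration by parts and the Cauchy-Schwarz inequality yield
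$$(a_i-\bar v_i)^2\le(c_i^{-1}+\eta_\ell r_i^{2-d})\,e_i\le(1+C\eta_\ell)\,e_i/c_i.$$
Using $\int v_n^2g_i\ge a_i^2$ and minimizing over $a_i$, we find
$$e_i+\frac{zc_i}{\theta_i}\int v_n^2g_i\,dx\ge\frac{c_i}{1+C\eta_\ell}\Big((a_i-\bar v_i)^2+\frac z{\theta_i}a_i^2\Big)\ge\frac{c_i\bar v_i^2}{1+C\eta_\ell}\,\frac z{z+\theta_i}.$$
The trace and Poincaré inequalities give $\int_Q|v_n-\bar v_i|^2\le C\epsilon^2\int_Q|\nabla v_n|^2$. So, for each $k$, the step function with values $\bar v_{(Q,k)}$ converges to $v$ in $L^2(D)$. Summing over $i$ gives the lower inequality in (3.9).

For $v\in C_c^\infty(\Omega)$ take $v_n=v(1-\sum_it_iw_i)$ with $t_i=z/(z+\theta_i)$. Then $v_n\rightharpoonup v$ and
$$\mathcal F_{z\nu_n}(v_n)=\|\nabla v\|^2+\sum_ic_iv(x_i)^2\Big(t_i^2+\frac z{\theta_i}(1-t_i)^2\Big)+o(1).$$
The bracket equals $z/(z+\theta_i)$, so this is a recovery sequence. Density proves (3.9). The convergence of $J$ follows from Proposition 2.4. ∎

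**3.4. The limit problem.**

THEOREM 3.5. *Let Assumption 1 hold and let $\gamma_n\to\infty$. Then the problems $\inf_Gj_{\gamma_n}$ converge to $\min_{M_{\rm ad}}j_{\rm rel}$. In particular,*
$$\sup_{\gamma>0}\ \inf_Gj_\gamma=\min_{M_{\rm ad}}j_{\rm rel}.$$

*Proof.* For (C1), pass to a subsequence that realizes the lower limit and along which $\|\nabla(m_n-m)\|^2\to e$. Then $\|m_n\|_M^2\to\|m\|_M^2+e$. Proposition 3.3 gives, along a further subsequence,
$$j_{\gamma_n}(m_n)\ge J(m,\sigma^n)+\tfrac\alpha2\|m\|_M^2+\tfrac\alpha2|\sigma^n|_m+o(1)\ge j_{\rm rel}(m)+o(1).$$

For (C2), let $j^+(m)$ be the smallest value of $\limsup j_{\gamma_n}(m_n)$ over admissible sequences with $m_n\to m$ in $L^2$. This upper $\Gamma$-limit is attained and is lower semicontinuous in $L^2$ [5]. Such a sequence converges weakly in $M$ if its values are bounded. For regular $(m,\sigma)$, Proposition 3.4 with $\gamma_n\epsilon_n^6\to0$ gives
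$$j^+(m)\le J(m,\sigma)+\tfrac\alpha2\|m\|_M^2+\tfrac\alpha2|\sigma|_m.\tag{3.10}$$

Every $m\in M_{\rm ad}$ is the limit in $M$ of strictly feasible functions $m^l\in C_c^\infty(D)$. To obtain them, approximate by test functions, truncate at the bounds, mollify, and multiply by $1-1/l$. Replace $\sigma_k$ by $\sigma_k+\mathbb 1_D/l$. The resulting pairs are regular, and their potentials $\nu_z$ converge in $L^1$. By Lemma 2.3 and Proposition 2.4, the right side of (3.10) converges. Thus (3.10) holds for all pairs, and $j^+\le j_{\rm rel}$.

The last statement follows because $\inf_Gj_\gamma$ is nondecreasing in $\gamma$. ∎

## 4. Discretization of the parameter space.

For $h>0$, let $M_h\subset M$ consist of the continuous functions that are bi- or trilinear on the cells of $h\mathbb Z^d$. Let $\mathcal I_h$ denote nodal interpolation. For $h=0$, put $M_0=M$ and $\mathcal I_0=\mathrm{id}$. For $0\le\tau<\kappa^a$, define
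$$G_{\tau,h}=\{m\in G\cap M_h:\operatorname{ess\,inf}\kappa(m)>\tau\}.$$
By Remark 2.2, a floor $\tau>0$ corresponds to a choice of the coercivity set in [2]. An additional hard upper bound above $\kappa^b$ changes nothing, since all our recovery sequences satisfy $\kappa\le\kappa^b$.

THEOREM 4.1. *Let Assumption 1 hold, and let $\gamma_n\to\infty$, $\tau_n\to0$ and $h_n\to0$.*

*(a) If $\gamma_n(\tau_n+h_n^2)\to\infty$, then the problems $\inf_{G_{\tau_n,h_n}}j_{\gamma_n}$ converge to* (P). *In particular,* (P) *has a solution.*

*(b) If $d=3$ and $\gamma_n(\tau_n+h_n^2)\to0$, then they converge to $\min_{M_{\rm ad}}j_{\rm rel}$.*

*Proof.* (a) Let $m_n\rightharpoonup m$ be as in (C1). Put $\kappa_n=\kappa(m_n)$, $\kappa=\kappa(m)$, $E_n=\{\kappa_n<\kappa^a/2\}$ and $\nu_n=\mathbb 1_{E_n}/\kappa_n$. Then $|E_n|\le C\phi(m_n)\le C/\gamma_n$, and (3.3) holds. Every subsequence has a further one along which $\gamma_n\tau_n\to\infty$ or $\gamma_nh_n^2\to\infty$.

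In the first case, $\|\nu_n\|_{L^1}\le C/(\gamma_n\tau_n)\to0$.

In the second case, consider $\int_{[0,1]^d}\operatorname{dist}(q,[\kappa^a,\kappa^b])^2$ as a function of the multilinear polynomial $q$. It is continuous and coercive, and it is positive on the closed set $\{\min q\le\kappa^a/2\}$. It thus has a positive minimum there. By scaling, at most $C/(\gamma_nh_n^d)$ cells meet $E_n$. Let $w_n$ be the grid function with value $1$ at the vertices of these cells and $0$ at all other nodes. Then $w_n=1$ on $E_n$, and
$$\|w_n\|_{H^1}^2\le Ch_n^{d-2}/(\gamma_nh_n^d)\to0.$$
The recovery sequences $v(1-w_n)$, $v\in C_c^\infty(\Omega)$, show that $z\nu_n\xrightarrow{\Gamma}0$.

In both cases $z/\kappa_n\sim z/\kappa$. Hence $J(m_n,0)\to J(m,0)$, which gives (C1). For feasible $m\in C_c^\infty(D)$, the interpolants $\mathcal I_{h_n}m$ are feasible and converge to $m$ in $M$. The approximation argument of Theorem 3.5 now gives (C2).

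(b) Condition (C1) follows from Theorem 3.5. As there, (C2) reduces to (3.10) for regular pairs. Choose $\epsilon_n\to0$ with
$$\gamma_n\epsilon_n^6\to0,\qquad(\tau_n+h_n^2)/\epsilon_n^6\to0.$$
Let $m_n$ and $\kappa_n$ be given by Proposition 3.4. We drop the index on $\epsilon,\ell,h$ and put $q=h/\epsilon^3\to0$. We show that $\mathcal I_hm_n$ is a recovery sequence if $\ell\to\infty$ slowly enough.

*Admissibility and penalty.* Each value of $\mathcal I_h\kappa_n$ is a convex combination of values of $\kappa_n$ within distance $\sqrt3h$. Hence, for large $n$,
$$\tau_n<\epsilon^6/C_\ell\le\mathcal I_h\kappa_n\le\kappa^b,$$
and $\mathcal I_hm_n$ has compact support in $D$. The lower constraint is violated only within distance $r_i/a_0+\sqrt3h$ of the centers $x_i$. Thus $\gamma_n\phi(\mathcal I_hm_n)\le C\gamma_n\epsilon^6\to0$.

*Tikhonov term.* From (3.7) we have, for $l=1,2$,
$$|\nabla^l\kappa_n|\le C_\ell r_i^{2-l}\quad(r<r_i),\qquad|\nabla^l\kappa_n|\le C(1+r_i/r^{l+1})\quad(r_i<r<R).$$
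On cells where $\kappa_n$ is smooth, the gradient of the interpolation error is at most $Ch\sup|\nabla^2\kappa_n|$. These cells contribute at most $C_\ell h^2/r_i$ per ball to its squared norm, and $Ch^2$ outside the balls.

On the other cells the gradient of the error is at most $C\sup|\nabla\kappa_n|$. Those cut by the sphere $r=r_i$ have volume at most $Cr_i^2h$, and the gradient there is at most $C/r_i$. They contribute at most $Ch$, as do the cells cut by $r=R$. There are $O(\epsilon^{-3})$ balls, so
$$\|\mathcal I_hm_n-m_n\|_M^2\le C_\ell\,q\to0.$$

*Misfit.* The layers $\{|r-r_i|\le r_i\sqrt q\}$ have total volume at most $C\epsilon^6\sqrt q$. On them, $1/\kappa_n$ and $1/\mathcal I_h\kappa_n$ are at most $C_\ell\epsilon^{-6}$. In the cores enclosed by the layers, $|\mathcal I_h\kappa_n-\kappa_n|\le C_\ell q\,\kappa_n$. In the remaining region,
$$\kappa_n\ge\kappa^a(1-w)\ge c\sqrt q,\qquad|\mathcal I_h\kappa_n-\kappa_n|\le Cq.$$
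Since $1/\kappa_n$ is bounded in $L^1$ by (3.8), we obtain
$$\|1/\mathcal I_h\kappa_n-1/\kappa_n\|_{L^1}\le C_\ell\sqrt q\to0.$$
Lemma 2.3 and Propositions 2.4 and 3.4 give $J(\mathcal I_hm_n,0)\to J(m,\sigma)$. This proves (3.10). ∎

## 5. Examples.

It remains to show that the two limit problems can differ.

**5.1. An adjoint-based test.** For $m\in M_{\rm ad}$, let $q$ be the adjoint state,
$$q_{tt}+A(m)q=-(u(m)-u^\delta)\mathbb 1_{\Omega^\delta},\qquad q(T)=q_t(T)=0.$$
For $\omega>0$ define
$$\mathcal K_\omega(x)=\int_0^T\!\!\int_0^t\frac{\sin\omega(t-t')}\omega\,\operatorname{div}u(m)(x,t')\,\operatorname{div}q(x,t)\,dt'\,dt.$$
This kernel uses only the two wave fields needed for the gradient of $j$.

PROPOSITION 5.1. *Let $f$ vanish near $t=0$. If, for some $\omega>0$, we have $\mathcal K_\omega>\alpha/2$ on a set $E\subset D$ of positive measure, then $j_{\rm rel}(m)<j(m)$.*

*Proof.* For $a>0$, let $u_a,p_a$ belong to the spectrum $(a\mathbb 1_E,\omega^2)$, and put $Y_a=\omega^{-1}\sin(\omega\,\cdot)*p_a$. Then $p_a=\kappa(\operatorname{div}u_a-a\mathbb 1_EY_a)$. Hence $u_a-u(m)$ solves the elastic wave equation with source $v\mapsto a\int_E\kappa Y_a\operatorname{div}v$.

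By (2.4), this source is $O(a)$ in $H^1(I;V^*)$, and it vanishes near $t=0$. For such sources the solution map into $C(\bar I;V)$ is bounded [2, Theorem 2.8]. Thus $u_a-u(m)=O(a)$ in $C(\bar I;V)$, and $Y_a\to Y_0$ in $L^2$. Testing with $q$ shows that the expression in (3.1) equals
$$j(m)+a\int_E\kappa^2\Big(\frac\alpha2-\mathcal K_\omega\Big)dx+o(a).\qquad∎$$

**5.2. Exact data from a narrow-band source.** Fix $\omega>0$ and a real function $0\ne\chi\in C_c^\infty(0,1)$. We need a standard adiabatic estimate.

LEMMA 5.2. *Let $\mathcal A\ge0$ be self-adjoint, and suppose that $\mathcal R=(\mathcal A-\omega^2)^{-1}$ is bounded. For $T\ge1$, the solution of $x_{tt}+\mathcal Ax=\chi(t/T)\cos(\omega t)F$ with zero initial data satisfies*
$$\sup_{0\le t\le T}\|x(t)-\chi(t/T)\cos(\omega t)\mathcal RF\|\le C/T,$$
*where $C$ depends only on $\omega$, $\chi$ and upper bounds for $\|F\|$ and $\|\mathcal R\|$.*

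*Proof.* Put $X_0=\chi\mathcal RF$, $X_1=-2i\omega\mathcal RX_0'$ and $X_2=-\mathcal R(2i\omega X_1'+X_0'')$. The real part of $e^{i\omega t}\sum_{l=0}^2T^{-l}X_l(t/T)$ has zero initial data and solves the equation up to a residual $O(T^{-3})$. Since $\|\sin(t\sqrt{\mathcal A})/\sqrt{\mathcal A}\|\le t$, Duhamel's formula gives the claim. ∎

For feasible $m$, the operator $A(m)$ in $H$ is nonnegative and has compact resolvent. We write $\mathcal R(m)=(A(m)-\omega^2)^{-1}$ whenever it exists.

THEOREM 5.3. *Let (A1.1) and (A1.2) hold, let $\alpha>0$, and let $0\ne m^\dagger\in M_{\rm ad}$. Suppose that $\omega^2$ is an eigenvalue of neither $A(0)$ nor $A(m^\dagger)$. Then all $F\in H$ outside a proper closed subspace satisfy*
$$\mathcal R(m^\dagger)F\ne\mathcal R(0)F\quad\text{in }L^2(\Omega^\delta)^d.\tag{5.1}$$
*For such $F$, take the source $f=\chi(t/T)\cos(\omega t)F$ and the exact data $u^\delta=u(m^\dagger)$. Then the following hold.*

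*(i) There is $c_*>0$ such that, for all large $T$, every solution $\bar m$ of* (P) *satisfies $\|\bar m\|\ge c_*$. In particular, $j(\bar m)\ge\alpha c_*^2/2$.*

*(ii) As $T\to\infty$, we have $\sup_{\gamma>0}\inf_Gj_\gamma=\min_{M_{\rm ad}}j_{\rm rel}\to0$. The minimizers of $j_{\rm rel}$ tend to $0$ in $M$.*

*Proof.* Suppose that (5.1) fails for every $F$. Fix a ball $B$ with $\bar B\subset\Omega^\delta$, and let $F'\in C_c^\infty(B)^d$. By symmetry, $U:=\mathcal R(0)F'=\mathcal R(m^\dagger)F'$. Since $\operatorname{div}:V\to L^2(\Omega)$ is onto, subtracting the two equations gives $m^\dagger\operatorname{div}U=0$. By (2.1),
$$(-\bar\kappa\Delta-\omega^2)\operatorname{div}U=\operatorname{div}F'.$$
So $\operatorname{div}U$ is analytic in the connected set $\Omega\setminus\bar B$. It vanishes on a subset of positive measure, hence on all of $\Omega\setminus\bar B$. Testing with $\varphi=\sin(\omega x_1/\sqrt{\bar\kappa})$ gives $(F',\nabla\varphi)=0$ for every $F'$, which is false. This proves the first claim.

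(i) Let $m_n$ be measurable, satisfy the bounds, and tend to zero in $L^2$. If $F_n\rightharpoonup F_0$ in $H$, then $(A(m_n)+1)^{-1}F_n$ is bounded in $V$. Since $m_n\operatorname{div}v\to0$ in $L^2$ for each $v\in V$, this sequence converges to $(A(0)+1)^{-1}F_0$, weakly in $V$ and strongly in $H$. Hence the resolvents converge in operator norm.

Consequently there are $c_*,c,C>0$ such that every measurable $m$ that satisfies the bounds and $\|m\|\le c_*$ obeys
$$\|\mathcal R(m)\|\le C,\qquad\|\mathcal R(m)F-\mathcal R(m^\dagger)F\|_{L^2(\Omega^\delta)}\ge c.$$
By Lemma 5.2, for large $T$ and all these $m$,
$$J(m,0)\ge c'T.\tag{5.2}$$
But $j(m^\dagger)=\frac\alpha2\|m^\dagger\|_M^2$ does not depend on $T$. This proves (i).

(ii) We imitate $m^\dagger$ by weak resonators tuned just above and below $\omega$. Let $e=1/\kappa(m^\dagger)-1/\bar\kappa$, with positive and negative parts $e^\pm$. For small $a>0$, put
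$$\sigma_\pm=a\,e^\pm,\qquad\theta_\pm=\omega^2\pm a.$$
Then $|\sigma|_0=a\bar\kappa^2\|e\|_{L^1}$, and
$$\frac1{\bar\kappa}+\sum_\pm\frac{\sigma_\pm}{\theta_\pm-\omega^2}=\frac1{\kappa(m^\dagger)}.\tag{5.3}$$

Let $\mathcal A$ be the self-adjoint operator of the form $\mathfrak a$ for the medium $(\bar\kappa,\sigma)$. By the Cauchy-Schwarz inequality,
$$(\operatorname{div}u)^2\le\Big(\frac1{\bar\kappa}+\sum_\pm\frac{\sigma_\pm}{\theta_\pm}\Big)\Big(\frac{p^2}{\bar\kappa}+\sum_\pm\theta_\pm y_\pm^2\Big).$$
For small $a$ the first factor is at most $1/(2\mu)$. Then $\mathfrak a\ge2\mu\|\varepsilon(u)\|^2$, so $\mathcal A\ge0$.

In the equation $(\mathcal A-\omega^2)(U,y)=(F_0,Y)$ we can eliminate $y_\pm=\pm(\sqrt{\sigma_\pm}\,p+Y_\pm)/a$. By (5.3), what remains is an equation for $U$ with the operator $A(m^\dagger)-\omega^2$. Its right side lies in $V^*$ and equals $F_0$ if $Y=0$. By the Fredholm alternative it is uniquely solvable. Thus $\mathcal A-\omega^2$ has a bounded inverse, and the first component of $(\mathcal A-\omega^2)^{-1}(F,0)$ is $\mathcal R(m^\dagger)F$.

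We apply Lemma 5.2 to $\mathcal A$ and to $A(m^\dagger)$. The leading displacements agree, so $J(0,\sigma)\le C(a)/T$, and
$$j_{\rm rel}(0)\le\frac{C(a)}T+\frac\alpha2\,a\,\bar\kappa^2\|e\|_{L^1}.$$
Let $T\to\infty$ and then $a\to0$. Theorem 3.5 and the inequality $j_{\rm rel}(m)\ge\frac\alpha2\|m\|_M^2$ give (ii). ∎

**5.3. Sharpness of the thresholds.** For $s\ge0$, let $M^s$ be the closure of $C_c^\infty(D)$ in $H^s(\mathbb R^d)$, so that $M^1=M$.

COROLLARY 5.4. *Let (A1.1) and (A1.2) hold, and let $\alpha>0$.*

*(i) Replace $M$ by $M^s$ in the definitions of $j$, $G$ and $M_{\rm ad}$. Then $\inf_Gj_\gamma\to\inf_{M_{\rm ad}}j$ as $\gamma\to\infty$, for all $T$, $f$ and $u^\delta$, if and only if $s>1$.*

*(ii) Let $s=1$ and $d=3$, and take the data of Theorem 5.3 with $T$ large. Let $\gamma_n\to\infty$ and $\tau_n,h_n\to0$. If $\inf_{G_{\tau_n,h_n}}j_{\gamma_n}$ converges to the value of* (P), *then $\liminf\gamma_n(\tau_n+h_n^2)>0$.*

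*Proof.* For $s>1$ the embedding $M^s\hookrightarrow H_0^1(D)$ is compact. Proposition 3.3 then applies with $e=0$, so $\sigma^n=0$ and (C1) holds with $j_\infty=j$. Constant sequences give (C2).

For $s\le1$ take the data of Theorem 5.3. We have $\|m\|\le\|m\|_{H^s}\le\|m\|_{H^1}$. By (5.2), the constrained value is at least $\alpha c_*^2/2$ for large $T$. By Theorem 5.3(ii), the penalized values tend to zero as $T\to\infty$, uniformly in $\gamma$. This proves (i).

Statement (ii) follows by applying Theorem 4.1(b) to subsequences. ∎

## 6. Conclusion.

For the inversion of the P-wave modulus under Assumption 1, we have determined how far the regularity required in [2] for consistency can be lowered without relying on a fixed coercivity set. Every $H^s$-norm with $s>1$ suffices, including those in 3d that do not control $L^\infty$. At $s=1$, infeasible inclusions of vanishing volume escape the penalty but retain their capacity, and the limit is the dispersive problem (3.1). In 3d, a floor $\tau$ or a mesh size $h$ restores consistency if $\gamma(\tau+h^2)\to\infty$. For suitable exact data, a penalty parameter of at least the order $(\tau+h^2)^{-1}$ is also necessary.

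We have not identified the limit when $\gamma(\tau+h^2)$ tends to a positive constant, the exact threshold in 2d, or the limit problem when the shear modulus is also unknown. Our results concern global optimization, and they do not decide whether a local Newton iteration finds the resonant models.

## REFERENCES

[1] H. Ammari and H. Zhang. Effective medium theory for acoustic waves in bubbly fluids near Minnaert resonant frequency. *SIAM J. Math. Anal.*, 49(4):3252–3276, 2017.

[2] C. Boehm and M. Ulbrich. A semismooth Newton-CG method for constrained parameter identification in seismic tomography. *SIAM J. Sci. Comput.*, 37(5):S334–S364, 2015.

[3] D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, pages 45–93. Birkhäuser, Boston, 1997.

[4] C. Clason, K. Kunisch, and P. Trautmann. Optimal control of the principal coefficient in a scalar wave equation. arXiv:1912.08672.

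[5] G. Dal Maso. *An Introduction to Γ-Convergence*. Birkhäuser, Boston, 1993.

[6] G. Dal Maso and U. Mosco. Wiener's criterion and Γ-convergence. *Appl. Math. Optim.*, 15:15–63, 1987.

[7] D. Di Donato and L. Rondi. Discretization and regularization for the reconstruction of inhomogeneities by scattering measurements. arXiv:2602.19970, 2026.

[8] A. Figotin and J.H. Schenker. Spectral theory of time dispersive and dissipative systems. *J. Stat. Phys.*, 118:199–263, 2005.

[9] K. Golden and G. Papanicolaou. Bounds for effective parameters of heterogeneous media by analytic continuation. *Comm. Math. Phys.*, 90:473–491, 1983.

[10] R. Hill. Elastic properties of reinforced solids: some theoretical principles. *J. Mech. Phys. Solids*, 11:357–372, 1963.

[11] M. Hintermüller, A. Schiela, and W. Wollner. The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. *SIAM J. Optim.*, 24(1):108–126, 2014.

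[12] J.L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications*, volume 1. Springer, Berlin, 1972.

[13] V.A. Marchenko and E.Ya. Khruslov. *Homogenization of Partial Differential Equations*. Birkhäuser, Boston, 2006.

[14] A. Mukherjee and M. Sini. Dispersive effective model in the time-domain for acoustic waves propagating in bubbly media. arXiv:2408.01158, 2024.

[15] V. Rybalko. Vibrations of elastic systems with a large number of tiny heavy inclusions. *C. R. Math. Acad. Sci. Paris*, 334(3):245–250, 2002.
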